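# Sparse Versus Gaussian Random Projection: A Distribution-Free Classification Analysis for Ternary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections by very sparse $\{0,\pm1\}$ matrices are often seen to classify quantized data as well as Gaussian projections do, and sometimes better. In this paper, we prove this for the Bayes error of ternary data, with no assumption on their distribution. Let the projected values be read with a fixed amount of Gaussian noise, and let the sparse matrix have $k$ nonzero entries per row on average. We show that the error of $(1+\varepsilon)m$ sparse rows exceeds that of $m$ Gaussian rows by at most $k^{o(1)}(\varepsilon k)^{-1/4}$. The bound is independent of the data dimension, the projection dimension and the number of classes. For the information retained about the label, we obtain an exact inequality, using a randomized number of rows and an expected fraction $k^{-1+o(1)}$ of extra rows. A fraction of order $1/k$ is necessary. The comparison cannot be reversed: some problems in dimension $n$ are solved by $O(k)$ sparse rows but need order $\sqrt n$ Gaussian rows or more.

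## 1 Introduction

High-dimensional features are expensive to store and compare, so they are often quantized to binary or ternary values and then shortened by a random projection (Johnson & Lindenstrauss, 1984). The standard projection matrix is Gaussian. Sparse matrices with entries in $\{0,\pm1\}$ are much cheaper to apply (Achlioptas, 2003; Li et al., 2006), which raises the question of how sparse they can be before classification suffers.

The usual theory answers through distance preservation, which implies guarantees for classes separated by a margin (Arriaga & Vempala, 2006). Distance preservation weakens as the matrix gets sparser (Matoušek, 2008; Jagadeesan, 2019), yet in experiments classification hardly changes (Lu et al., 2013). The mean absolute deviation (MAD) analysis of Anonymous (n.d.), which is our starting point, addresses this discrepancy. For independent ternary entries, it shows that the MAD of a projected value approaches its Gaussian limit at a rate governed by the row sparsity $k$ alone. Its authors infer that a bounded $k$ should classify comparably to a dense matrix, or better. They support this inference by experiments, since the MAD involves neither the labels nor the joint behavior of the rows.

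Other comparisons also leave the question open. The universality laws of Oymak & Tropp (2018) assume bounded moments for the standardized entries, which fails when $k$ is fixed. Reboredo et al. (2016) study noisy compressive classification for Gaussian classes. Wang et al. (2010) show that sparsity can increase the number of rows needed for support recovery. Smola (2026) obtains a bias of order $1/k$ for sparse one-bit estimates on pairs of vectors. Closest to our work are the sparse–dense equivalences of Montanari & Tse (2006) and Korada & Montanari (2011). These concern the information *per coordinate* about independent inputs. For fixed $k$ their total error grows with the size of the matrix, so they say nothing about a single label.

We compare the two projections directly on an arbitrary classification problem with ternary data, and find two things. First, the sparse projection is never noticeably worse. For any tolerance, a sparsity $k$ depending only on that tolerance and the noise level suffices for every problem in every dimension. Second, the sparse projection can be better by an unbounded factor. To our knowledge, no distribution-free comparison of this kind was known for bounded $k$.

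The proof uses Lindeberg's replacement method (see Chatterjee, 2006). Applied directly, this method makes an error of order $1/k$ per row, hence $m/k$ in total. Our main step bounds the error of one replacement by a small multiple of *what further sparse rows would reveal about the label*. A label can be learned only once, so these errors do not accumulate. The averaging over extra observations that exploits this fact is borrowed from the pinning lemma (Montanari, 2008; Coja-Oghlan et al., 2018).

## 2 Problem Formulation

A classifier receives a random matrix $R\in\mathbb R^{m\times n}$ and the vector
$$z=Rx+\sigma g,\qquad g\sim\mathcal N(0,I_m),\tag{1}$$
and must guess the label $y$ of $x$. Here $R$, $g$ and $(x,y)$ are independent.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $r$ for a row of $R$, and $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$. Logarithms are natural. All proofs are in the appendices.

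### 2.1 Sparse random matrices

**Definition 1.** Let $1\le k\le n/3$. A *$k$-sparse matrix* has independent entries, equal to each of $\pm k^{-1/2}$ with probability $k/(2n)$ and to $0$ otherwise. A *Gaussian matrix* has independent $\mathcal N(0,1/n)$ entries.

Both satisfy $\mathbb E|r|^2=1$. The sparse ensemble is that of Achlioptas (2003) and Li et al. (2006). Its rows have $k$ nonzero entries on average, whereas the MAD analysis fixes this number exactly.

### 2.2 Ternary data

**Data distribution.** A *problem* is any joint law of $x\in\{0,\pm1\}^n$ and a label $y$ in a finite set. The entries of $x$ may be dependent and may contain any proportion of zeros. Data in $\{0,\pm\mu\}^n$ are covered by replacing $\sigma$ with $\sigma/\mu$.

**Gaussian noise.** We fix $\sigma>0$. Some limit on precision is needed for a meaningful comparison, because one noiseless Gaussian row almost surely separates all $3^n$ ternary vectors. For a single unit row, (1) is equivalent to adding noise to the entries of $x$, as in the MAD analysis. In our model the noise is independent across rows.

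### 2.3 Classification error

The Bayes error is
$$1-\mathbb E\max_l\Pr(y=l\mid R,z).$$
We denote it by $\mathrm{Err}_k(m)$ for a $k$-sparse matrix with $m$ rows, and by $\mathrm{Err}_G(m)$ for a Gaussian one. Likewise, $I_k(m)$ and $I_G(m)$ denote the mutual information $I(y;R,z)$, which determines the best attainable cross-entropy loss.

## 3 Theoretical Results

### 3.1 Classification error

**Theorem 1.** For $\sigma>0$ and $0<\theta<1$ there is a constant $C=C(\sigma,\theta)$ such that, for all $n$ and $m$, all $1\le k\le n/3$, all $0<\varepsilon\le1$ and every problem,
$$\mathrm{Err}_k\big(\lfloor(1+\varepsilon)m\rfloor\big)\le \mathrm{Err}_G(m)+\Delta,\qquad \Delta=\frac{Ck^{\theta}}{(\varepsilon k)^{1/4}}.\tag{2}$$

**Regarding the bound:** The term $\Delta$ does not involve $n$, $m$, the number of classes or the data distribution. For fixed $\varepsilon$ and $\theta<1/4$, it tends to zero as $k$ grows. Thus a projection costing $O(m)$ operations matches, to any fixed tolerance, one costing $mn$ operations.

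Because (2) holds for every problem, it also gives a guarantee for each input separately.

**Corollary 1.** For every two-class decision rule based on $m$ Gaussian rows, there is a randomized rule based on $\lfloor(1+\varepsilon)m\rfloor$ sparse rows with the following property. For every $x\in\{0,\pm1\}^n$, the probabilities that the two rules select the first class differ by at most $\Delta$.

These probabilities include the randomness of the matrix and the noise. The sparse rule does not depend on the data distribution.

### 3.2 Information about the label

For mutual information, randomizing the number of rows removes the additive error altogether.

**Theorem 2.** For $\sigma>0$ and $0<\theta<1$ there is a constant $C=C(\sigma,\theta)$ with the following property. Let $1\le k\le n/3$ and $M\sim\mathrm{Poisson}(\lambda)$. There is an independent random integer $M'\ge0$, whose law does not depend on the problem, such that every problem satisfies
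$$\mathbb E\, I_k(M+M')\ \ge\ \mathbb E\, I_G(M),\qquad \mathbb E M'\le Ck^{-1+\theta}\lambda.\tag{3}$$

**Similar to Theorem 1:** The overhead depends only on $k$ and the noise level. Since (3) has no additive error, it is informative however small or large the information is. In the terminology of Körner & Marton (1977), the sparse projection is a *less noisy* channel than the Gaussian one.

## 4 Examples

In place of numerical experiments, we test the sharpness of the theorems on three problems that can be analyzed rigorously.

### 4.1 Setting

Fix $k\ge1$, and let $n\to\infty$ through powers of two. In each problem the classes are equally likely.

- *Orthogonal classes.* There are $n$ classes, and $x$ is row $y$ of a Hadamard matrix.
- *One coordinate.* The label is $y=\pm1$, and $x=ye_1$.
- *Disjoint supports.* The label selects the first or second half of the coordinates. These carry independent random signs, and the others are zero.

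### 4.2 Results

**Theorem 3.** There are $c,C>0$, depending only on $\sigma$, such that the following hold.

(P1) For orthogonal classes and a suitable $m=m(n)$,
$$\mathrm{Err}_G(m)\to0,\qquad \mathrm{Err}_k\big(\lfloor(1+c/k)m\rfloor\big)\to1.$$
Moreover, for large $n$ and a suitable $\lambda$, the first inequality in (3) forces $\mathbb EM'\ge c\lambda/k$.

(P2) For one coordinate and a suitable $m=m(n)$, we have $\liminf\,[\mathrm{Err}_k(2m)-\mathrm{Err}_G(m)]\ge c/\sqrt k$.

(P3) For disjoint supports, $\mathrm{Err}_k(m)\le Ck/m$ for all $m$, while $\mathrm{Err}_G(m)\to1/2$ whenever $m=o(\sqrt n)$.

**Regarding P1 and P2:** Extra rows are indispensable, since without them the two errors can be $0$ and $1$ in the limit, however large $k$ is. The fraction $k^{-1+o(1)}$ required by Theorems 1 and 2 has the optimal exponent. By P2, the additive term in Theorem 1 cannot be dropped either.

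**Regarding P3:** A sparse row looks at a few coordinates, so the size of its output indicates whether these coordinates are zero. A Gaussian row spreads its weight almost evenly and loses most of this information. This gives a mechanism by which sparse matrices can classify better. The MAD does not detect it, as the two classes have the same MAD.

## 5 Conclusion

For ternary data and a fixed noise level, a constant number of nonzero entries per row and slightly more rows suffice to match Gaussian projection, to any fixed tolerance, on every classification problem. The required overhead is $k^{-1+o(1)}$, and there is no comparison in the other direction.

Several questions remain. For fixed $\varepsilon$, the best additive term lies between $k^{-1/2}$ and $k^{-1/4+o(1)}$. Our constants are not explicit, so we do not certify a particular value such as $k=30$. The results concern optimal classifiers and make no claim about their running time. We have not treated rows with exactly $k$ nonzero entries, or noise shared between rows.

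## References

- Achlioptas, D. (2003). Database-friendly random projections. *J. Comput. Syst. Sci.* 66.
- Adams, R. A., & Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed.
- Anonymous (n.d.). The sparse matrix-based random projection: A mean absolute deviation analysis for sparse ternary data. Manuscript.
- Arriaga, R. I., & Vempala, S. (2006). An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning* 63.
- Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.
- Coja-Oghlan, A., Krzakala, F., Perkins, W., & Zdeborová, L. (2018). Information-theoretic thresholds from the cavity method. arXiv:1611.00814.
- Cover, T. M., & Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed.
- Jagadeesan, M. (2019). Understanding sparse JL for feature hashing. *NeurIPS*.
- Johnson, W. B., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.
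- Korada, S. B., & Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory* 57.
- Körner, J., & Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*.
- Li, P., Hastie, T., & Church, K. (2006). Very sparse random projections. *KDD*.
- Lu, W., Li, W., Kpalma, K., & Ronsin, J. (2013). Sparse matrix-based random projection for classification. arXiv:1312.3522.
- Makur, A., & Polyanskiy, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory* 64.
- Matoušek, J. (2008). On variants of the Johnson–Lindenstrauss lemma. *Random Struct. Algorithms* 33.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Montanari, A., & Tse, D. (2006). Analysis of belief propagation for non-linear problems: The example of CDMA. *IEEE ITW*.
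- Oymak, S., & Tropp, J. A. (2018). Universality laws for randomized dimension reduction, with applications. arXiv:1511.09433.
- Reboredo, H., Renna, F., Calderbank, R., & Rodrigues, M. R. D. (2016). Bounds on the number of measurements for reliable compressive classification. arXiv:1607.02801.
- Reeves, G., Xu, J., & Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- Smola, A. J. (2026). One-bit estimators via the balanced fast Johnson–Lindenstrauss transform. arXiv:2611.35730.
- Wang, W., Wainwright, M. J., & Ramchandran, K. (2010). Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices. arXiv:0806.0604.

# A Proofs for Theorems 1–2 and Corollary 1 in Section 3

Put $\rho=k/n\le1/3$ and $q(x)=|x|^2/n$. The symbol $\mathbb E_i$ averages over a uniform coordinate $i$. Constants $C$ may change from line to line. They depend only on $\sigma$, $\theta$ and the fixed integers $p,J$ below.

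## A.1 Gains and costs

Encode the label as $h=e_y\in\mathbb R^L$, where $L$ is the number of classes, and put $\bar h=h-\mathbb Eh$. An *observation* is the output of a fixed channel applied to $x$. We write $\mathsf{BB'}$ for two observations made independently given $x$, and $\mathsf B^d$ for $d$ such copies. Let $\mathsf S$ and $\mathsf G$ denote the observation $(r,r^\top x+\sigma g)$ for one sparse row and one Gaussian row, respectively.

The *gain* of an observation is
$$\Gamma(\mathsf B)=\mathbb E\big|\mathbb E[\bar h\mid\mathsf B]\big|^2\in[0,1].$$
The conditional law of $(x,y)$ given an observation $\mathsf F$ is again a problem. Writing $\Gamma(\mathsf B\mid\mathsf F)$ for the gain in that problem, orthogonality gives
$$\Gamma(\mathsf{FB})=\Gamma(\mathsf F)+\mathbb E\,\Gamma(\mathsf B\mid\mathsf F).\tag{4}$$

A *functional* $X$ assigns a nonnegative number to each problem. Its *cost* is the infimum of $\sum_{d\ge1}dc_d$ over sequences $c_d\ge0$ such that
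$$X\le\sum_{d\ge1}c_d\,\Gamma(\mathsf S^d)\quad\text{for all problems simultaneously.}\tag{5}$$
Cost is monotone, positively homogeneous and countably subadditive. If (5) holds for $X=\Gamma(\mathsf B)$, applying it conditionally on $\mathsf S$ gives $\Gamma(\mathsf{BS})\le\Gamma(\mathsf S)+\sum_dc_d\Gamma(\mathsf S^{d+1})$. Hence
$$\operatorname{cost}\Gamma(\mathsf{BS})\le1+2\operatorname{cost}\Gamma(\mathsf B).\tag{6}$$

**Lemma 1.** Every problem satisfies
$$\mathbb E_i|\mathrm{Cov}(h,x_i)|^2+|\mathrm{Cov}(h,q)|^2+\frac1k\,\mathbb E_i|\mathrm{Cov}(h,x_i^2)|^2\le C\,\Gamma(\mathsf S).$$

*Proof.* By summing over components, we may take $h$ scalar. Any statistic $T$ of $\mathsf S$ satisfies $\mathrm{Cov}(h,T)^2\le\Gamma(\mathsf S)\,\mathbb ET^2$. Given $x$ and the support of $r$, the fourth moment of $z$ is at most $3(\sigma^2+|r|^2)^2$. We use three statistics.

For $T=z^2$, we have $\mathbb E[T\mid x]=q+\sigma^2$ and $\mathbb ET^2\le C$. This bounds the second term.

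For $T=z\,r^\top b$, we have $\mathbb E[T\mid x]=\mathbb E_ib_ix_i$. Cauchy–Schwarz, applied given the support, yields
$$\mathbb ET^2\le3\,\mathbb E\Big[(\sigma^2+|r|^2)\sum_ir_i^2b_i^2\Big]\le C\,\mathbb E_ib_i^2,$$
because $\mathbb E[|r|^2r_i^2]\le2/n$. Taking $b_i=\mathrm{Cov}(h,x_i)$ bounds the first term.

Finally, let $\zeta_i=r_i^2-1/n$ and $T=z^2\sum_ib_i\zeta_i$. The $\zeta_i$ are independent and centered, with $|\zeta_i|\le1/k$ and variance $v=(1-\rho)/(nk)$. Also $|r|^2=1+\sum_i\zeta_i$, and expanding gives
$$\mathbb E\Big[\Big(\sum_i\zeta_i\Big)^2\Big(\sum_ib_i\zeta_i\Big)^2\Big]\le(k^{-2}+3nv)\,v|b|^2.$$
It follows that
$$\mathbb E[T\mid x]=\frac{1-\rho}k\,\mathbb E_ib_ix_i^2,\qquad \mathbb E[T^2\mid x]\le\frac Ck\,\mathbb E_ib_i^2.\tag{7}$$
Taking $b_i=\mathrm{Cov}(h,x_i^2)$ bounds the third term. □

**Lemma 2.** Suppose that (5) holds for $X=\Gamma(\mathsf B)$, with $\sum_ddc_d<\infty$. Let $M\sim\mathrm{Poisson}(\lambda)$, and let $N=\sum_ddN_d$ with independent $N_d\sim\mathrm{Poisson}(\lambda c_d)$. Then $\mathbb E\,\Gamma(\mathsf B^M)\le\mathbb E\,\Gamma(\mathsf S^N)$.

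*Proof.* Let $\mathsf F_t$ consist of $\mathrm{Poisson}(t\lambda)$ copies of $\mathsf B$ and, for each $d$, $\mathrm{Poisson}((1-t)\lambda c_d)$ copies of $\mathsf S^d$. Differentiating the Poisson weights and using (4) gives
$$\frac d{dt}\Gamma(\mathsf F_t)=\lambda\,\mathbb E\Big[\Gamma(\mathsf B\mid\mathsf F_t)-\sum_dc_d\,\Gamma(\mathsf S^d\mid\mathsf F_t)\Big]\le0.$$
Integrate over $t\in[0,1]$. □

A *pin* $\mathsf P$ of noise level $\tau$ reveals a uniform index $i$ and the reading $w=x_i+\tau g$.

**Lemma 3.** Let $0<\tau\le\sigma$, let $H=\mathbb E[\bar h\mid\mathsf P^d]$, and let $w$ be one of the $d$ readings. For each fixed integer $p\ge0$, the functional $\mathbb E[(1+w^2)^p|H|^2]$ has cost at most $Ce^{C/\tau^2}kd$.

*Proof.* First let $d=1$, and put $D=\mathbb E_i\big(|\mathrm{Cov}(h,x_i)|^2+|\mathrm{Cov}(h,x_i^2)|^2\big)$. The statistics $w$ and $w^2$, used for each $i$, show that $D\le C\,\Gamma(\mathsf P)$. Conversely,
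$$H=\frac1{f_i(w)}\sum_{b\in\{0,\pm1\}}\mathrm{Cov}(h,1_{x_i=b})\,\phi_\tau(w-b),$$
where the density $f_i(w)$ of the reading is at least $\phi_\tau(|w|+1)$. Each indicator is a fixed linear combination of $1,x_i,x_i^2$. Completing the square gives
$$\int(1+w^2)^p\frac{\phi_\tau(w-b)^2}{\phi_\tau(|w|+1)}\,dw\le Ce^{C/\tau^2}.$$
Therefore
$$\mathbb E[(1+w^2)^p|H|^2]\le Ce^{C/\tau^2}D\le Ce^{C/\tau^2}\,\Gamma(\mathsf P).\tag{8}$$

For general $d$, write $H=H'+(H-H')$, where $H'$ is conditioned on the other $d-1$ pins. Given those pins, $w$ has bounded moments, and (8) applies to $H-H'$. By (4), the functional is thus at most $Ce^{C/\tau^2}\Gamma(\mathsf P^d)$.

The first inequality of (8) and Lemma 1 give $\Gamma(\mathsf P)\le Ce^{C/\tau^2}k\,\Gamma(\mathsf S)$. If $M\sim\mathrm{Poisson}(d)$, then $\Pr(M\ge d)\ge1/2$, so $\Gamma(\mathsf P^d)\le2\,\mathbb E\,\Gamma(\mathsf P^M)$. Lemma 2 now bounds the cost. □

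## A.2 Perturbing one entry of a row

Let $K\ge k$. Call a random pair $(r,i)$, independent of $(x,y)$, *$K$-admissible* if it can be realized as
$$r=\sum_{j=1}^{\nu}b_j\epsilon_je_{i_j},\qquad i=i_0.$$
Here $\nu\sim\mathrm{Poisson}(4K)$, and the indices $i_0,\dots,i_\nu$ are independent and uniform given $\nu$. The random weights $b_j\in[0,K^{-1/2}]$ may depend on $\nu$ and the indices. The $\epsilon_j$ are uniform signs, independent of each other and of all these variables.

For fixed $(r,i)$ and $|s|\le2$, define
$$f(z,s)=\mathbb E_{x}\,\phi_\sigma(z-r^\top x-sx_i),\qquad F(z,s)=\mathbb E_{x,y}\big[\bar h\,\phi_\sigma(z-r^\top x-sx_i)\big].$$
Thus $f$ is the output density for the row $r+se_i$, and $F/f$ is the posterior mean of $\bar h$. Put
$$\alpha_j=\frac{\partial_s^jf}f,\qquad u_j=\frac{\partial_s^jF}f,\qquad \Omega=1+|z|+\big(\mathbb E_x|r^\top x|^{12}\big)^{1/12}.$$
Expectations of these quantities are taken over $(r,i)$ and $z\sim f(\cdot,s)$.

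We have $|\phi_\sigma^{(j)}(v)|\le C(1+|v|)^j\phi_\sigma(v)$. The factor $(1+|v|)^j$ increases with $|v|$ and $\phi_\sigma(v)$ decreases, so the two are nonpositively correlated under any law of $v$. Taking $v=z-r^\top x-sx_i$ gives
$$|\alpha_j|+|u_j|\le C\Omega^j\quad(j\le12),\qquad|\partial_z\log f|\le C\Omega.\tag{9}$$

We first bound all derivatives crudely, at a cost that depends on $K$ but not on $n$.

**Lemma 4.** For each fixed integer $J$ there is a functional $N_K$ of cost at most $CkK$ such that, for all $K$-admissible pairs, all $|s|\le2$ and all $j+l\le J$,
$$\mathbb E\big[\Omega^J\,|\partial_s^j\partial_z^lF/f|^2\big]\le N_K.$$

*Proof.* Place independent pins $w_j=x_{i_j}+\tau g_j$ at $i_0,\dots,i_\nu$, with $\tau^2=\sigma^2/(8+2\nu/K)$. Let $H$ be the posterior mean of $\bar h$ given $\nu$ and these pins. The output can be realized as
$$z=sw_0+\sum_{j\ge1}b_j\epsilon_jw_j+\varsigma g',\qquad \varsigma^2=\sigma^2-\tau^2\Big(s^2+\sum_{j\ge1}b_j^2\Big)\in[\sigma^2/2,\sigma^2],$$
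with an independent standard normal $g'$. Let $\mathcal R$ collect $\nu$, the indices, the weights and the signs. Then
$$F(z,s)=\mathbb E\Big[H\,\phi_\varsigma\Big(z-sw_0-\sum_{j\ge1}b_j\epsilon_jw_j\Big)\,\Big|\,\mathcal R\Big].$$
The $s$-derivatives of $\varsigma^2$ are bounded. Differentiation therefore gives $\partial_s^j\partial_z^lF/f=\mathbb E[H\Pi\mid\mathcal R,z]$, where $|\Pi|\le C(1+|w_0|+|g'|)^C$. By Jensen's inequality, the quantity in the lemma is at most $\mathbb E[\Omega^J\Pi^2|H|^2]$.

Now average over the signs and $g'$, which are independent of the pins and the weights. Khinchin's inequality, applied to $z$ and to $r^\top x$ for each fixed $x$, gives the upper bound
$$N_K:=C\,\mathbb E[\Xi^p|H|^2],\qquad \Xi=1+w_0^2+\frac1K\sum_{j=1}^\nu(1+w_j^2),$$
for an integer $p=p(J)$. This functional depends neither on $s$ nor on the weights.

The ratio $\Xi/(1+\nu/K)$ is a convex combination of the numbers $1+w_j^2$. By Jensen's inequality, exchangeability of the pins and Lemma 3,
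$$\operatorname{cost}N_K\le Ck\,\mathbb E\big[e^{C\nu/K}(\nu+1)\big]\le CkK.$$
The last step uses Cauchy–Schwarz and the fact that $\mathbb Ee^{C\nu/K}=\exp\big(4K(e^{C/K}-1)\big)$ is bounded for $K\ge1$. □

Next we interpolate between this bound and the gain of the row itself.

**Lemma 5.** Fix $J=J(\theta)$ sufficiently large in Lemma 4. Let $(r,i)$ be $K$-admissible with $i$ independent of $r$, and let $s=0$. Let $\mathsf B$ be the observation with row $r$, and put
$$X=K^\theta\,\Gamma(\mathsf{BS})+K^{-2}N_K.$$
Then
$$\mathbb E[\Omega^{10}|Y|^2]\le
\begin{cases}CX,&Y\in\{u_0,\,u_1,\,u_3,\,\mathbb E_iu_4\},\\ CkX,&Y\in\{u_0,\dots,u_{10}\}.\end{cases}$$

*Proof.* Write $F_\chi(z)=\mathbb E_{x,y}[\bar h\,\chi(x)\phi_\sigma(z-r^\top x)]$. Since the data are ternary, $x_i^3=x_i$. Hence each $Y$ equals $\pm F_\chi^{(j)}/f$ with $j\le10$, where

- $\chi=1$ for $u_0$;
- $\chi=x_i$ for $u_j$ with $j$ odd;
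- $\chi=x_i^2$ for $u_j$ with $j\ge2$ even;
- $\chi=q$ for $\mathbb E_iu_4$.

In each case $\mathbb E[\Omega^J|Y|^2]\le N_K$ and $\mathbb E|F_\chi^{(J)}/f|^2\le N_K$. This follows from Lemma 4, because the derivatives in question are, up to sign, mixed derivatives of $F$ or their averages over $i$.

Let $\delta=K^{-\theta/30}$. The region $\Omega>1/\delta$ contributes at most $\delta^{J-10}N_K$.

For fixed $r$, cover the remaining values of $z$ by disjoint intervals $I$ of length $\delta$ on which $\Omega\le2/\delta$. By (9), $f$ varies by a bounded factor on each $I$. The interpolation inequality for intermediate derivatives (Adams & Fournier, 2003, Theorem 5.2), rescaled to $I$, states that
$$\int_I|F_\chi^{(j)}|^2\le C\delta^{-2j}\int_I|F_\chi|^2+C\delta^{2(J-j)}\int_I|F_\chi^{(J)}|^2 .$$
We may therefore insert the weight $1/f$ in all three integrals. Summing over $I$ and averaging over $(r,i)$ gives
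$$\mathbb E[\Omega^{10}|Y|^2]\le CK^\theta\,\mathbb E|F_\chi/f|^2+C(\delta^{J-10}+\delta^{2J-30})N_K.$$
For $J\ge20+60/\theta$, the last term is at most $CK^{-2}N_K$.

Finally,
$$F_\chi/f=\mathrm{Cov}(h,\chi\mid\mathsf B)+\mathbb E[\bar h\mid\mathsf B]\,\mathbb E[\chi\mid\mathsf B].$$
Apply Lemma 1 conditionally on $\mathsf B$ and use (4). This bounds $\mathbb E|F_\chi/f|^2$ by $C\,\Gamma(\mathsf{BS})$ for $\chi\in\{1,x_i,q\}$, and by $Ck\,\Gamma(\mathsf{BS})$ for $\chi=x_i^2$. □

## A.3 Comparing a Gaussian row with a sparse row

Let $V(\mathsf B)=\mathbb E\,\Phi(\mathbb E[h\mid\mathsf B])$, where $\Phi$ is one of two convex functions:
$$\Phi(\pi)=|\pi|^2\ \ (\text{with }\beta=1),\qquad\text{or}\qquad \Phi(\pi)=\frac1\beta\log\sum_{l=1}^Le^{\beta\pi_l}\ \ (\text{with }1\le\beta\le k^{1/4}).$$
Both satisfy, with constants independent of $L$,
$$\|D^j\Phi\|\le C\beta^{j-1}\quad(2\le j\le12),\qquad \big(D^3\Phi[v,v,w]\big)^2\le C\beta^3|v|^4\,D^2\Phi[w,w].\tag{10}$$
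For the second function, $D^j\Phi$ is $\beta^{j-1}$ times the joint cumulant of its arguments under the law proportional to $e^{\beta\pi_l}$. The first bound follows from $\|v\|_\infty\le|v|$, and the second from Cauchy–Schwarz.

**Proposition 1.** There are $c_d\ge0$ with $\sum_ddc_d\le Ck^{-1+\theta}$ such that, for every problem and every $\Phi$ as above,
$$V(\mathsf G)\le V(\mathsf S)+\beta^3\sum_dc_d\,\Gamma(\mathsf S^d).$$

*Proof.* **Step 1: a path from sparse to Gaussian rows.** Let $K=2^\ell k$ for $\ell=0,1,\dots$, and put $a=K^{-1/2}$. Let $\eta,\eta'$ be independent, each equal to each of $\pm1$ with probability $\rho/2$ and to $0$ otherwise. Set
$$\xi_0=a\eta,\qquad \xi_1=a(\eta+\eta')/\sqrt2.$$
Let $\xi_t$ follow the mixture of these two laws with weights $1-t$ and $t$.

Let $\mathsf B_{K,t}$ be the observation whose row has independent entries, each a sum of $2^\ell$ independent copies of $\xi_t$. Then $\mathsf B_{k,0}=\mathsf S$ and $\mathsf B_{K,1}=\mathsf B_{2K,0}$. For a deterministic row $r$, the value of $V$ is a bounded continuous function of $r$. By the central limit theorem, $V(\mathsf B_{K,0})\to V(\mathsf G)$ as $\ell\to\infty$.

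Paired with an independent uniform $i$, these rows are $K$-admissible. To see this, attach two independent $\mathrm{Poisson}(2\rho)$ sets of points to each of the $n2^\ell=K/\rho$ summands, and mark each point by its coordinate. In random order, the marks are $\mathrm{Poisson}(4K)$ many independent uniform indices. Since $1-e^{-2\rho}\ge\rho$, each $\eta$ or $\eta'$ can be realized so that it is nonzero only when its set is nonempty. Assign its weight to one point of that set, and give all unused points weight zero. Deleting a summand at coordinate $i$ preserves admissibility.

**Step 2: the derivative along the path.** Let $\tilde r$ be the row with one summand at $i$ deleted. Let $U(s)$ be the value of $V$ for the row $\tilde r+se_i$, averaged over $(\tilde r,i)$. Differentiating the product law of the summands gives
$$\frac d{dt}V(\mathsf B_{K,t})=\frac K\rho\,\big[\mathbb EU(\xi_1)-\mathbb EU(\xi_0)\big].$$
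Define coefficients $\omega_j$ by the power series
$$\frac{\mathbb Ee^{v\xi_1}-\mathbb Ee^{v\xi_0}}{\mathbb Ee^{v\xi_t}}=\sum_j\omega_jv^j .$$
The variables $\xi_0,\xi_1$ are symmetric and have equal variance, so only even $j\ge4$ occur. For $j\le12$ we have $|\omega_j|\le C\rho a^j$, and
$$\omega_4=\rho a^4(3\rho-1)/48\le0.$$
For every polynomial $Q$, the definition gives $\mathbb EQ(\xi_1)-\mathbb EQ(\xi_0)=\sum_j\omega_j\mathbb EQ^{(j)}(\xi_t)$. Applying this to the Taylor polynomial of $U$ of degree $11$ yields
$$\frac d{dt}V(\mathsf B_{K,t})\le\frac K\rho\sum_{j\in\{4,6,8,10\}}\omega_j\,\mathbb EU^{(j)}(\xi_t)+CK^{-5}\sup_{|s|\le2}|U^{(12)}(s)|.\tag{11}$$

**Step 3: bounding the derivatives of $U$.** Put $\Psi(u)=\Phi(\mathbb Eh+u)-\Phi(\mathbb Eh)-D\Phi(\mathbb Eh)[u]$. Then $|\Psi(u)|\le C\beta|u|^2$ and $\|D\Psi(u)\|\le C\beta|u|$. With $u=u_0=F/f$, define
$$\mathcal D_j=\partial_s^j\big(f\,\Psi(u)\big)/f.$$
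Since $\int F\,dz=0$, we have $U^{(j)}(s)=\mathbb E\mathcal D_j$ for the pair $(\tilde r,i)$ and $j\ge1$. Differentiation under the integral is justified by (9) and Gaussian tails. Adding $\xi_t$ restores the deleted summand. Hence $\mathbb EU^{(j)}(\xi_t)=\mathbb E\mathcal D_j$, computed at $s=0$ for the full row and an independent $i$. This is the setting of Lemma 5.

Write $u',u'',u^{(j)}$ for the $s$-derivatives of $u$. Leibniz's rule for $F=fu$, together with (9), gives by induction
$$|u^{(j)}|\le C\sum_{l\le j}\Omega^{j-l}|u_l|\le C\Omega^j .$$
The quantity $\mathcal D_j$ is a fixed linear combination of terms $\alpha_l\,D^d\Psi(u)[u^{(j_1)},\dots,u^{(j_d)}]$, with $j_1,\dots,j_d\ge1$ and $l+j_1+\dots+j_d=j$. Hence
$$|\mathcal D_j|\le C\beta^{j-1}\Omega^j\sum_{l\le j}|u_l|^2\qquad(2\le j\le12).\tag{12}$$
When $j=6$, every term with $d\ge4$ contains at least two factors $u'$. This gives the better bound
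$$|\mathcal D_6|\le C\Omega^6\Big(\beta^5\big(|u_0|^2+|u_1|^2\big)+\beta^2\sum_{l\le6}|u_l|^2\Big).\tag{13}$$
For $j=4$, we use the exact expansion
$$\begin{aligned}\mathcal D_4={}&\alpha_4\Psi+D\Psi[u_4-\alpha_4u]+4D^2\Psi[u',u_3-\alpha_3u]-6\alpha_2D^2\Psi[u',u']\\&+4\alpha_1D^3\Psi[u',u',u']+D^4\Psi[u',u',u',u']\\&+3D^2\Psi[u'',u'']+6D^3\Psi[u',u',u''].\end{aligned}$$
Only the last line involves $u_2$, for which Lemma 5 loses a factor $k$. By (10) and completing the square, that line is at least $-C\beta^3|u'|^4$. This is the step that makes the comparison one-sided. We obtain
$$\mathcal D_4\ge D\Psi(u)[u_4]-C\beta^3\Omega^4\big(|u_0|^2+|u_1|^2+|u_3|^2\big).\tag{14}$$
At $s=0$, neither $f$ nor $u$ depends on $i$. Averaging over $i$ therefore turns the first term into $D\Psi(u)[\mathbb E_iu_4]$, whose size is at most $C\beta\big(|u_0|^2+|\mathbb E_iu_4|^2\big)$.

Apply Lemma 5 with $\mathsf B=\mathsf B_{K,t}$ to (12)–(14), and Lemma 4 to the remainder in (11). This gives
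$$\begin{gathered}\mathbb E\mathcal D_4\ge-C\beta^3X,\qquad|\mathbb E\mathcal D_6|\le C(\beta^5+\beta^2k)X,\\ |\mathbb E\mathcal D_j|\le C\beta^{j-1}kX\quad(j=8,10),\qquad|U^{(12)}|\le C\beta^{11}N_K.\end{gathered}$$
In (11), the term of order $j$ has a coefficient of size at most $CK^{1-j/2}$, and that of order $4$ is nonpositive. Using $\beta^4\le k\le K$, we conclude that
$$\frac d{dt}V(\mathsf B_{K,t})\le C\beta^3\big(K^{-1+\theta}\,\Gamma(\mathsf B_{K,t}\mathsf S)+K^{-3}N_K\big).$$

**Step 4: summing along the path.** Let $\mathsf B_K$ be $\mathsf B_{K,t}$ with $t$ uniform on $[0,1]$. Integration gives, for all $t$,
$$V(\mathsf B_{K,t})\le V(\mathsf B_{K,0})+C\beta^3\mathcal E_K,\qquad \mathcal E_K=K^{-1+\theta}\,\Gamma(\mathsf B_K\mathsf S)+K^{-3}N_K.\tag{15}$$
Let $\kappa_K$ and $\bar\kappa_K$ be the costs of $\Gamma(\mathsf B_{K,0})$ and $\Gamma(\mathsf B_K)$. Lemma 4 with $j=l=0$ shows that both are at most $CkK$, and in particular finite. By (6) and Lemma 4,
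$$\operatorname{cost}\mathcal E_K\le CK^{-1+\theta}(1+\bar\kappa_K).$$
For $\Phi=|\cdot|^2$ we have $V=\Gamma+|\mathbb Eh|^2$. So (15) implies, for a constant $C_1$,
$$\max(\bar\kappa_K,\kappa_{2K})\le\kappa_K+C_1K^{-1+\theta}(1+\bar\kappa_K).$$
Choose $K_0$ with $C_1K_0^{-1+\theta}\le1/2$. For $K\ge K_0$ we get
$$1+\bar\kappa_K\le2(1+\kappa_K),\qquad 1+\kappa_{2K}\le(1+\kappa_K)(1+2C_1K^{-1+\theta}).$$
The product of the last factors over $K=k,2k,4k,\dots$ is bounded. Also $\kappa_k\le1$, and at levels $K\le2K_0$ both costs are at most $CkK\le C$. Hence $\bar\kappa_K\le C$ at every level, and $\sum_K\mathcal E_K$ has cost at most $Ck^{-1+\theta}$. Summing (15) with $t=1$ over all levels proves the proposition. □

## A.4 Proof of Theorem 1

We may assume $\varepsilon k\ge1$, since otherwise (2) is trivial. Use the second choice of $\Phi$, with $\beta=(\varepsilon k)^{1/4}$.

Let $e=\lfloor\varepsilon m\rfloor$ and $0\le j\le e$. Starting from $\mathsf G^m\mathsf S^j$, replace the Gaussian rows one at a time, applying Proposition 1 conditionally on all other rows. By (4),
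$$V(\mathsf G^m\mathsf S^j)-V(\mathsf S^{m+j})\le\beta^3\sum_{b=0}^{m-1}\sum_dc_d\big[\Gamma(\mathsf G^b\mathsf S^{m-1-b+j+d})-\Gamma(\mathsf G^b\mathsf S^{m-1-b+j})\big].$$
By convexity of $\Phi$, the left side is at least $V(\mathsf G^m)-V(\mathsf S^{m+e})$. Gains are nondecreasing in the number of rows and lie in $[0,1]$, so each bracket sums to at most $d$ over $j$. Averaging over $j$ gives
$$V(\mathsf G^m)-V(\mathsf S^{m+e})\le\beta^3\frac m{e+1}\sum_ddc_d\le\frac{C\beta^3k^{\theta}}{\varepsilon k}.$$
Since $\max_l\pi_l\le\Phi(\pi)\le\max_l\pi_l+\beta^{-1}\log L$, it follows that
$$\mathrm{Err}_k(m+e)\le\mathrm{Err}_G(m)+\frac{\log L+Ck^\theta}{(\varepsilon k)^{1/4}}.\tag{16}$$

To remove the dependence on $L$, assign the labels independently and uniformly to $\lceil k\rceil$ groups. For a probability vector $\pi$, let $B$ be the mass of the heaviest group. Let $Z$ be the sum of $\pi_l\pi_{l'}$ over ordered pairs of distinct labels in the same group. Then $B^2\le B\max_l\pi_l+Z$, so
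$$\max_l\pi_l\le B\le\max_l\pi_l+\sqrt Z,\qquad \mathbb EZ\le1/k.$$
Thus grouping never increases a Bayes error, and on average it decreases it by at most $k^{-1/2}$. Apply (16) to the grouped labels and average over the grouping. Since $\log\lceil k\rceil\le Ck^\theta$, this proves (2). □

## A.5 Proof of Corollary 1

Represent a rule by the vector, indexed by $x$, of its probabilities of selecting the first class. The randomized sparse rules give a compact convex set $\mathcal A$ of such vectors. Let $v$ represent the Gaussian rule.

Suppose that the distance from $v$ to $\mathcal A$ in the maximum norm exceeds $\Delta$. Separation gives $b$ with $\|b\|_1=1$ and $\langle b,v\rangle>\max_{v'\in\mathcal A}\langle b,v'\rangle+\Delta$. Draw $x$ with probability $|b_x|$, and put it in the first class exactly when $b_x>0$. A rule $v'$ then has accuracy $\langle b,v'\rangle+\sum_{b_x<0}|b_x|$. This contradicts Theorem 1. □

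## A.6 Proof of Theorem 2

Proposition 1 with $\Phi=|\cdot|^2$ gives $\Gamma(\mathsf G)\le\Gamma(\mathsf S)+\sum_dc_d\Gamma(\mathsf S^d)$. Let $M'=\sum_ddN_d$ with independent $N_d\sim\mathrm{Poisson}(\lambda c_d)$, so that $\mathbb EM'\le Ck^{-1+\theta}\lambda$. By Lemma 2, the observation $\mathsf S^{M+M'}$ has at least the gain of $\mathsf G^M$ in every problem.

We pass to mutual information by an integral representation, as in Makur & Polyanskiy (2018). Let two laws of $x$ produce output densities $p_1,p_0$ under a given observation. The two-class problem with prior probabilities $t,1-t$ has gain
$$\Gamma_t=2t^2(1-t)^2\int\frac{(p_1-p_0)^2}{tp_1+(1-t)p_0}.$$
Taylor's formula gives
$$D_{\rm KL}(p_1\|p_0)=\int_0^1\frac{\Gamma_t}{2t^2(1-t)}\,dt.$$
So every such divergence is at least as large for $\mathsf S^{M+M'}$ as for $\mathsf G^M$. Mutual information is the average divergence between the output law given $y$ and the unconditional output law. The numbers of rows are independent of $y$, so (3) follows. □

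# B Proof of Theorem 3 in Section 4

**Proof of P1:** Let $\psi(v)=\frac12\log(1+v/\sigma^2)$, and put $\mathcal C=\psi(1)$ and $\mathcal C_k=\mathbb E\psi(|r|^2)$ for a sparse row. The function $\psi$ lies below its tangent at $1$ by at least a constant times $\min((v-1)^2,1)$. The variable $|r|^2$ has mean $1$, variance at least $2/(3k)$, and fourth central moment $O(k^{-2})$. The Paley–Zygmund inequality therefore gives $\mathcal C_k\le\mathcal C-c_0/k$ for some $c_0(\sigma)>0$. Set
$$m=\Big\lceil\frac{\log n}{\mathcal C-c_0/(2k)}\Big\rceil,\qquad c=\frac{c_0}{4\mathcal C},\qquad m'=\lfloor(1+c/k)m\rfloor.$$

Under a Gaussian matrix, the images of the $n$ classes are independent $\mathcal N(0,I_m)$ vectors. They form a random Gaussian code whose rate stays below the capacity $\mathcal C$. By Shannon's random coding theorem (Cover & Thomas, 2006, Chapter 9), the average error of such a code tends to zero. Thus $\mathrm{Err}_G(m)\to0$.

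For $m'$ sparse rows, let $\Lambda$ be the log-likelihood ratio of the law of $z$ given $(R,x)$ to the reference law $\bigotimes_j\mathcal N(0,\sigma^2+|r_j|^2)$. For each $x\in\{\pm1\}^n$, it is a sum of independent terms with mean $\mathcal C_k$ and bounded variance. The reference law does not depend on the class, so for any threshold $\gamma$,
$$1-\mathrm{Err}_k(m')\le\Pr(\Lambda>\gamma)+e^\gamma/n .$$
Take $\gamma=\log n-c_0m/(8k)$. This exceeds $m'\mathcal C_k$ by at least $c_0m/(8k)-O(1)$. By Chebyshev's inequality, both terms tend to zero.

The same reference law gives $I_k(j)\le j\,\mathcal C_k$ for every $j$. With $\lambda=m+m^{2/3}$, Fano's inequality gives $\mathbb EI_G(M)\ge(1-o(1))\log n$. Hence (3) forces $\mathbb EM'/\lambda\ge2c/k-o(1)$.

**Proof of P2:** The Bayes error is $\frac12-\mathbb E\int_0^{|Re_1|/\sigma}\phi_1$. Take $m=\lfloor\delta n/k\rfloor$ with $0<\delta\le1$.

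For the Gaussian matrix, $|Re_1|\to\sqrt{\delta/k}$ in probability. The limiting advantage over guessing is thus at least $c_1\sqrt{\delta/k}$, with $c_1(\sigma)>0$. For $2m$ sparse rows, $\mathbb E|Re_1|\le\mathbb E\|Re_1\|_1\le2\delta/\sqrt k$, so the advantage is at most $2\delta/(\sigma\sqrt k)$. Choosing $\delta=\delta(\sigma)$ small proves the claim.

**Proof of P3:** Use the statistic $T$ of (7), with $b_i=1$ on the first half of the coordinates and $b_i=-1$ on the second. Given $x$, it has mean $\pm(1-\rho)/(2k)$ according to the class, and variance at most $C/k$. By Chebyshev's inequality, the sign of its sum over $m$ rows errs with probability at most $Ck/m$.

For Gaussian rows we use a second moment calculation of the type in Reeves et al. (2019). Let $v=\sigma^2+1/2$, and let $Q$ be the law under which $z\sim\mathcal N(0,vI_m)$ is independent of $R$. Let $x,x'$ be independent samples from one class, and put $w=x^\top x'/n$, so that $|w|\le1/2$. Gaussian integration gives
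$$\mathbb E_r\int\frac{\phi_\sigma(z-r^\top x)\,\phi_\sigma(z-r^\top x')}{\phi_{\sqrt v}(z)}\,dz=\frac v{v-w}\le e^{|w|/\sigma^2}.$$
For either class, the $\chi^2$-divergence of the law of $(R,z)$ from $Q$ is therefore at most $\mathbb Ee^{m|w|/\sigma^2}-1$. Since $nw$ is a sum of $n/2$ independent signs, this tends to zero when $m=o(\sqrt n)$. Both laws approach $Q$ in total variation, so $\mathrm{Err}_G(m)\to1/2$. □
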